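# Blind Identification of Graph Filters by Lifting and Greatest Common Divisors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blind identification of a graph filter and its sparse input is commonly lifted to a convex search for a rank-one matrix. The existing guarantee for this approach resamples the rows of the graph Fourier matrix at random, so it does not describe filtering on a given graph. This paper asks what a lifted program returns on an actual sparse graph. Once the input may have $2d-1$ non-zero entries on a graph of degree $d$, the usual costs miss the rank-one matrix on an open set of inputs and filters. The error can nevertheless be removed exactly. For a suitably weighted linear program, it is a combination of null vectors supported near the sources, and the filter survives as a greatest common divisor of polynomials. On a random $d$-regular graph with $N$ nodes and fixed $d\ge4$, this identifies from one output every filter of length $L$ and every irreducible $S$-sparse input with $SL\le N^{1-\epsilon}$. Almost every input on every support is irreducible, and for the remaining inputs all solutions are described. The proof rests on a new delocalization inequality for approximate eigenvectors of random regular graphs.

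## I. Introduction

A signal observed on a network is often the diffused version of a few sources. Segarra, Mateos, Marques and Ribeiro [1] modeled it as $y=h(A)x$, where $A$ is the graph shift, $h$ is an unknown polynomial of degree less than $L$, and $x$ has at most $S$ non-zero entries. Since $y$ is linear in $xh^T$, they proposed minimizing a convex cost over all $N\times L$ matrices consistent with $y$. They proved that the minimizer is $xh^T$ when the rows of the graph Fourier matrix are replaced by independent random samples. In the most favorable case, their condition is $SL\lesssim N/\log^2N$.

A sparse graph has a feature that this model does not see. An impulse passed through the filter $t$ gives the same output as its $d$ neighbors passed through the filter $1$. The lifted operator therefore has null vectors with only $d+1$ non-zero rows, however large $N$ is. We ask what the lifted program returns in their presence, and whether $x$ and $h$ can still be read from it.

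**Contributions.** We first show that these null vectors defeat the costs of [1] at constant sparsity (Proposition 1). We then give a lifted linear program for which they are the *only* source of error, and a rounding step that removes them (Theorem 1). The rounding regards the rows of the minimizer as polynomials and computes a greatest common divisor (gcd). It yields a unique factorization of the output into a filter and an irreducible sparse input.

Theorem 1 is deterministic and needs two properties of the graph. We prove both for random regular graphs (Theorem 2). Thus the rate of [1] holds on these graphs, up to a factor $N^\epsilon$, for all inputs and filters at once. The sources may be clustered, the filter may be singular, and $L$ may far exceed the diameter.

**Relation to prior work.** Lifting for blind deconvolution comes from [2], [3]. Ye and Mateos [4] prove exact recovery on a given graph, but they use multiple Bernoulli–Gaussian inputs and an invertible filter whose inverse response is close to a prescribed one. Zhu *et al.* [5] use the outputs of several filters with a common input. The uniform identifiability results of [6] concern generic bases. We know of no earlier polynomial-time guarantee that uses one output on a sparse graph and covers worst-case supports and filters.

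Several tools are borrowed. The null space of lifted temporal convolution was studied in [7], and gcd methods are classical when two blurred copies of a signal are available [8]. Unique-neighbor arguments come from expander codes [9], and tree-like approximate null vectors of sparse matrices appear in [10]. Theorem 2 starts from the local law of Huang and Yau [11] and uses switchings on the boundary of a ball, as in [12]. Those works give entrywise bounds on resolvents and eigenvectors. The new step is a bound for vectors that may violate the eigenvalue equation at polynomially many adversarial nodes.

**Paper outline and notation.** Section II sets up a polynomial description of lifting. Section III gives the algorithm, Section IV the guarantees, and Section V some examples. The main proofs are in the appendices.

*Notation:* $e_i$ is the impulse at node $i$, $\|u\|_0$ counts non-zero entries, and $\|u\|_{(s)}$ is the sum of the $s$ largest magnitudes in $u$. Unlabeled norms are Euclidean or spectral, except in Lemma 2. We write $t-A$ for $tI-A$.

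## II. Graph Signals and Graph Filters as Polynomials

Throughout, the graph is simple, undirected and $d$-regular, and the shift $A$ is its adjacency matrix.

**Polynomial signals.** Identify a matrix with columns $Z_0,\dots,Z_{L-1}$ with the polynomial signal $Z(t)=\sum_l Z_lt^l$. Its support is the set of its non-zero rows, and $xh^T$ becomes $h(t)x$. The lifted operator of [1], written in the vertex domain, is
$$\mathcal M(Z)=\sum_l A^lZ_l .$$
It satisfies $\mathcal M(pZ)=p(A)\mathcal M(Z)$ for every scalar polynomial $p$. Since $t-A$ divides $t^l-A^l$,
$$\mathcal M(F)=0\iff F=(t-A)w\ \text{ for a polynomial signal } w. \tag{1}$$
Here $w$ is unique, and $\deg w=\deg F-1$ if $F\neq0$.

**Irreducible inputs.** A non-zero input $x$ is *reducible* if $x=(A-\lambda)u$ for some $\lambda\in\mathbb C$ and $u\in\mathbb C^N$ with $\|u\|_0<\|x\|_0$. Otherwise it is *irreducible*. A reducible input is itself a filtered version of a sparser signal.

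**Neighborhoods.** A *unique neighbor* of a node set $T$ is a node outside $T$ with exactly one neighbor in $T$. These nodes form the set $U(T)$. Given a set $W$, let $V_j$ contain the nodes at distance $j$ from $W$. Call $W$ *$k$-closed* if, for $1\le j\le k$, each node of $V_j$ has exactly one neighbor in $V_0\cup\dots\cup V_j$, called its parent. To depth $k$, the surroundings of such a set are disjoint trees.

## III. Blind Identification via Lifting and Rounding

Given $y$, the problem is
$$\text{find }\{x,h\}\quad\text{s. to}\quad h(A)x=y,\quad \|x\|_0\le S,\quad \deg h<L. \tag{2}$$

### A. Why Rounding Is Needed

**Proposition 1.** *Let $d,L\ge2$, and let $\Phi$ be a continuous cost on $\mathbb R^{N\times L}$. Suppose that, for each $h\ne0$, $\Phi(xh^T)$ depends on $x$ only through the $|x_i|$ and is strictly increasing in each. Then there are a set $\Omega$ of at most $2d-1$ nodes and a non-empty open set of pairs $(x,h)\in\mathbb R^\Omega\times\mathbb R^L$ for which $xh^T$ does not minimize $\Phi$ subject to $\mathcal M(Z)=h(A)x$.*

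*Proof:* Take distinct nodes $a,b$ with a common neighbor, and let $z_\pm=e_a\pm e_b$. Then $\Phi(tz_+)=\Phi(tz_-)$, whereas $\Phi(Az_+)>\Phi(Az_-)$. For one sign, the rank-one matrices $tz_\pm$ and $Az_\pm$ therefore have different costs and the same output. Adding their difference, a fixed null vector, lowers the cost of the more expensive one. By continuity it also lowers the cost of all nearby matrices. ∎

This covers the $\ell_1$ cost, the nuclear plus $\ell_{2,1}$ cost, and the logarithmic surrogate of [1], in any basis for the filter coefficients. It does not contradict the theorem in [1], which concerns the resampled operator.

### B. Algorithmic Approach

Set $J=1000L$, $t_j=j/J$ and $\omega(t)=(1+t^2)^{-10L}$. We minimize a weighted $\ell_1$ norm of the responses of the rows on a grid in $[-1,1]$:
$$\min_{Z\in\mathbb R^{N\times L}}\ \Phi(Z):=\frac1J\sum_{j=1-J}^{J}\omega(t_j)\|Z(t_j)\|_1\quad\text{s. to}\quad \mathcal M(Z)=y. \tag{3}$$
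This is a linear program, and it does not involve $S$.

**Algorithm 1.**

1. Compute any minimizer $Z$ of (3).
2. Enlarge its support to a 2-closed set $W$, using Lemma 1(b) below.
3. By successive deletions, order $W$ as $v_1,\dots,v_n$ and choose *pivots* $\sigma_i\in U(\{v_i,\dots,v_n\})$ with $\sigma_i$ adjacent to $v_i$.
4. Find the polynomial signal $w^\natural$, supported on $W$, for which $Z^\natural=Z+(t-A)w^\natural$ vanishes at all pivots.
5. Return the monic gcd $c$ of the rows of $Z^\natural$, and $z=\mathcal M(Z^\natural/c)$.

The submatrix of $t-A$ with rows $\sigma_i$ and columns $v_j$ is lower triangular with diagonal entries $-1$. It is therefore invertible over the polynomials, and Step 4 is forward substitution. For rational $y$, all steps take polynomial time in the bit model.

## IV. Exact Recovery

### A. Assumptions and Scope of the Analysis

Fix $\epsilon\in(0,1)$. Both assumptions concern only the graph.

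**(as1)** With $\ell=\kappa\log N$, every set of $n\le N^{1-\epsilon/2}$ nodes spans at most $(1+1/\ell)n$ edges.

**(as2)** For all $\lambda\in[-1,1]$, $u\in\mathbb R^N$ and $1\le s\le N$,
$$\|u\|_{(s)}\le N^\delta\Big(\|(A-\lambda)u\|_1+\frac{s}{\sqrt N}\|u\|_2\Big).$$

For an exact eigenvector with eigenvalue in $[-1,1]$, (as2) is a bound on the coherence $\rho_U(1)$ introduced in [1]. It requires this bound to persist under errors that are small in $\ell_1$.

The analysis assumes that $y$ is observed exactly at all nodes. We make no claim about noise or numerical conditioning, and constants are not optimized.

### B. Main Results

**Theorem 1.** *For $d\ge4$, $\epsilon\in(0,1)$ and $\kappa>0$, there is $\delta>0$ such that the following holds on every sufficiently large $d$-regular graph satisfying (as1)–(as2). Let $SL\le N^{1-\epsilon}$ and $y=h_0(A)x_0$, where $x_0\neq0$ is $S$-sparse and $h_0\ne0$ has degree less than $L$.*

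*(i) Every minimizer of (3) equals $h_0x_0+(t-A)w$, with $w$ supported on a set of $O(S\log N)$ nodes determined by the support of $x_0$.*

*(ii) Algorithm 1 returns an irreducible $z$ with $y=c(A)z$. Every solution of (2) has the form*
$$x=g(A)z,\qquad h=c/g$$
*for a divisor $g$ of $c$. Moreover, $\|z\|_0<\|x\|_0$ unless $g$ is constant.*

*(iii) If $x_0$ is irreducible, then $(z,c)=(x_0,h_0)$ up to scaling, and this is the unique sparsest solution of (2). On every support of size at most $S$, the reducible inputs form a set of Lebesgue measure zero.*

*Proof:* See Appendix A.

**Theorem 2.** *For $d\ge3$ and $\epsilon\in(0,1)$, there is $\kappa>0$ such that, for every fixed $\delta>0$, a uniformly random $d$-regular graph satisfies (as1)–(as2) with probability $1-o(1)$.*

*Proof:* See Appendix B.

**Corollary 1.** *Fix $d\ge4$ and $\epsilon\in(0,1)$. With probability $1-o(1)$ over a random $d$-regular graph, conclusions (i)–(iii) hold simultaneously for all $S,L$ with $SL\le N^{1-\epsilon}$, all $x_0$ and all $h_0$.*

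If $SL>N$, the operator $\mathcal M$ is not injective on any set of $S$ rows. The product rate is thus the natural scale for lifting, although we do not claim that it is necessary for (2).

The next lemma collects the combinatorial facts behind the algorithm. Call a set *small* if it has at most $N^{1-\epsilon/2}/(d+1)$ nodes.

**Lemma 1.** *Assume (as1), $d\ge4$ and $N$ large.*

*(a) Every non-empty small set satisfies $|U(T)|\ge\max\{\frac74|T|,\ |T|+2\}$.*

*(b) If $4k+1<\ell$ and $0<(4k+1)|\Omega|\le N^{1-\epsilon/2}$, then a $k$-closed superset of $\Omega$ with at most $(4k+1)|\Omega|$ nodes can be found in polynomial time.*

*(c) Let $w$ have entries in $\mathbb C[t]/(p)$ and small support. Then $(t-A)w$ is non-zero at every unique neighbor of that support. If $(t-A)w$ is supported on a 2-closed set $W$, then so is $w$.*

*Proof:* (a) Let $T'$ contain the outside nodes with at least two neighbors in $T$. Let $m_1$ count the edges inside $T$, and $m_2$ those between $T$ and $T'$. Then $2|T'|\le m_2\le d|T|$. Applying (as1) to $T\cup T'$ gives
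$$d|T|-|U(T)|=2m_1+m_2\le2(m_1+m_2)-2|T'|\le\Big(2+\frac{d+2}{\ell}\Big)|T|.$$
This proves the first bound. It implies the second when $|T|\ge2$, and a single node has $d$ unique neighbors.

(b) Start with $W=\Omega$. If $W$ is not $k$-closed, there is an edge outside a breadth-first forest rooted at $W$ whose ends lie in $V_0\cup\dots\cup V_k$, not both in $W$. Add the forest paths from its ends to $W$. This adds at most $2k$ nodes, and more edges than nodes. After $2|\Omega|$ steps there would be $n\le(4k+1)|\Omega|$ nodes spanning at least $n+|\Omega|$ edges, contrary to (as1).

(c) At a unique neighbor adjacent to the support node $v$, the entry of $(t-A)w$ is $-w_v\neq0$. For the second claim, let $T=\operatorname{supp}(w)\setminus W$. A unique neighbor of $T$ outside $V_0\cup V_1$ would also be a unique neighbor of $\operatorname{supp}(w)$, which is impossible. Hence $U(T)\subseteq V_0\cup V_1$. Each node of $T$ has at most one neighbor there, so $|U(T)|\le|T|$. By (a), $T$ is empty. ∎

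## V. Examples

**A cheaper matrix of rank two.** Let $v$ have neighbors $a_1,\dots,a_d$ with $d\ge4$. Take $x_0=e_{a_1}+\dots+e_{a_{d-1}}$ and $\deg h_0\le L-2$. The matrix $h_0(t)(te_v-e_{a_d})$ has the same output as $h_0x_0$ and a smaller cost in (3). Its leading singular vectors give the wrong sources. However, the gcd of its rows is $h_0$, and $\mathcal M(te_v-e_{a_d})=x_0$.

**Small degrees.** The sparsity comparison in Theorem 1(ii) uses $d\geq4$. On an undirected cycle, $e_j-e_{-j}$ is a filtered version of the equally sparse signal $e_1-e_{-1}$. On a cubic graph, if $u$ is the indicator of an induced cycle, then $(A-2)u$ has no more non-zero entries than $u$.

## VI. Conclusions

On a sparse graph, the minimizer of a lifted program need not be the rank-one matrix of the unknowns. On random regular graphs it still determines that matrix for irreducible inputs, up to nearly the product rate, and a polynomial gcd extracts it. A noise-tolerant version of the rounding step and explicit graphs satisfying (as2) remain open.

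## Appendix A: Proof of Theorem 1

Here $C$ denotes constants depending only on $d$ and $\epsilon$. Put $\mu=10L$ and $\eta=1/\mu$.

**Moving off the real axis.** The weight in (3) allows us to compare real and complex frequencies.

**Lemma 2.** *Let $\|\cdot\|$ be any norm on $\mathbb C^N$, and let $f$ be a polynomial signal of degree less than $L$. Then*
$$\langle\|f\|\rangle:=\frac1J\sum_j\omega(t_j)\|f(t_j)\|\qquad\text{and}\qquad\int_{\mathbb R}\|f(t+\mathrm i\eta)\|\,\omega(t)\,dt$$
*are within a factor of $12$ of each other.*

*Proof:* Write $I(b)=\int\|f(t+\mathrm ib)\|\omega(t)dt$. The function $f(\xi+\mathrm ib)/(\xi+\mathrm i)^{2\mu}$ is bounded and analytic in the upper half-plane. By the Poisson formula, its $L^1$ norm on a horizontal line is at most that on the real line. Hence $I(b+b')\le(1+b')^{2\mu}I(b)$ for $b'>0$. The same argument works downward, so $I(b)/I(0)\in[\mathrm e^{-2},\mathrm e^2]$ for $|b|\le\eta$.

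Next, interpolate $f$ at the points $\tau+j/(2L)$, $0\le j<L$. For $0\le\tau\le1/(2L)$ and $|t|\ge1$, each Lagrange polynomial has magnitude at most $(8L|t|)^{L-1}/(L-1)!\le(22|t|)^L$. Averaging over $\tau$ gives
$$\|f(t)\|\le2L(22|t|)^L(5/4)^{\mu}I(0).$$
Since $\omega(t)\le(2|t|)^{-\mu}$, the region $|t|\ge1$ contributes at most $I(0)/9$ to $I(0)$.

Finally, $|\omega'|\le\mu\omega$. Cauchy's formula on circles of radius $\eta$ then gives $\int\|f'\|\omega\le\mathrm e^3\mu I(0)$. The Riemann sum $\langle\|f\|\rangle$ therefore differs from the integral over $[-1,1]$ by at most $(1+\mathrm e^3)\mu I(0)/J<0.22\,I(0)$. Combining the three estimates proves the claim. ∎

**Controlling the null space.** The next lemma shows that $w$ in (1) cannot have much more mass on a small set than $F$ has in total.

**Lemma 3.** *Assume (as2) with $\delta<\epsilon/4$. If $F=(t-A)w$ is real with degree less than $L$, and $s\le N^{1-\epsilon/2}/(10L)$, then*
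$$\langle\|w\|_{(s)}\rangle\le CN^{\delta(2+5/\epsilon)}\,\Phi(F).$$

*Proof:* Let $\varphi(s)=\langle\|w\|_{(s)}\rangle+\Phi(F)$, and define the norm
$$\mathcal K_s(u)=\min_{u=u_1+u_2}\big(\|u_1\|_1+\sqrt{\eta s}\,\|u_2\|_2\big).$$
Take $\xi=t+\mathrm i\eta$ and $u=w(\xi)$. Let $u_1$ consist of the $s$ largest entries of $u$, and let $u_2=u-u_1$. Pair $F(\xi)=(\xi-A)u$ with $u_2$ and take imaginary parts. Since $u_1$ and $u_2$ have disjoint supports,
$$\eta\|u_2\|_2^2\le\|u_2\|_\infty\big(\|F(\xi)\|_1+d\|u_1\|_1\big).$$
Also $\|u_2\|_\infty\le\|u\|_{(s)}/s$, so $\mathcal K_s(u)\le\|F(\xi)\|_1+(d+1)\|u\|_{(s)}$. Lemma 2 now yields $\langle\mathcal K_s(w)\rangle\le C\varphi(s)$.

At a real grid point $\lambda$, take an optimal real decomposition of $u=w(\lambda)$ and apply (as2) to $u_2$. For $s'\le\sqrt{\eta Ns}$, this gives
$$\|u\|_{(s')}\le CN^\delta\big(\|F(\lambda)\|_1+\mathcal K_s(u)\big).$$
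Consequently $\varphi(s')\le CN^\delta\varphi(s)$. As long as $s\le\eta N^{1-\epsilon/2}$, we may take $s'=s\lfloor N^{\epsilon/4}\rfloor$. At most $\lceil5/\epsilon\rceil$ such steps, starting from $s=1$, cover the stated range.

It remains to bound $\varphi(1)$. Pairing $F(\xi)$ with $w(\xi)$ gives $\eta\|w(\xi)\|_2^2\le\|w(\xi)\|_\infty\|F(\xi)\|_1$. By Lemma 2, $\langle\|w\|_2\rangle\le C\eta^{-1/2}\varphi(1)$. Then (as2) with $s=1$ gives
$$\varphi(1)\le2N^\delta\Phi(F)+CN^\delta(\eta N)^{-1/2}\varphi(1).$$
Since $\eta N\ge N^\epsilon/10$, the last term can be absorbed into the left side. ∎

**Construction of a local certificate: proof of (i).** Set $k=\lfloor\theta\log N\rfloor$ with $\theta=\min\{\kappa/5,\ \epsilon/(4\log d)\}$. Choose $\delta<\epsilon/4$ so small that
$$(2/3)^{k/2}N^{\delta(2+5/\epsilon)}\to0. \tag{4}$$
Let $W$ be the $k$-closed superset of $\operatorname{supp}(x_0)$ given by Lemma 1(b). For large $N$,
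$$s:=|V_k\cup V_{k+1}|\le2(4k+1)Sd^{k+1}\le N^{1-\epsilon/2}/(10L).$$

By (1), a minimizer has the form $Z=h_0x_0+(t-A)(w'+w'')$, where $w'$ is supported on $W$ and $w''$ vanishes on $W$. Split $F=(t-A)w''$ into its part $F_{\rm in}$ on $V_0\cup V_1$ and the remainder $F_{\rm out}$.

Fix a grid point $\lambda$, and put $\nu=\operatorname{sign}F(\lambda)$ on $V_0\cup V_1$. For $v\in V_j$ with $1\le j<k$ and parent $p$, give each of its $d-1$ children the value
$$\frac{\lambda\nu_v-\nu_p}{d-1}.$$
Put $\nu=0$ beyond $V_k$. Since $d\ge4$ and $|\lambda|\le1$, induction gives $|\nu|\le(2/3)^{\lfloor j/2\rfloor}$ on $V_j$. By construction, $(\lambda-A)\nu$ is supported on $V_0\cup V_k\cup V_{k+1}$. As $w''$ vanishes on $V_0$,
$$\|F_{\rm in}(\lambda)\|_1-\tfrac23\|F_{\rm out}(\lambda)\|_1\le\nu^TF(\lambda)=\big((\lambda-A)\nu\big)^Tw''(\lambda)\le C(2/3)^{k/2}\|w''(\lambda)\|_{(s)}.$$

Sum over the grid and use Lemma 3 and (4). This gives $\Phi(F_{\rm in})\le\frac23\Phi(F_{\rm out})+o(1)\Phi(F)$, and hence $\Phi(F_{\rm out})-\Phi(F_{\rm in})\ge\Phi(F)/7$. The matrix $Z'=Z-F$ is feasible and supported on $V_0\cup V_1$, so
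$$\Phi(Z)\ge\Phi(Z')-\Phi(F_{\rm in})+\Phi(F_{\rm out})\ge\Phi(Z')+\Phi(F)/7.$$
Minimality forces $F=0$, and therefore $w''=0$. ∎

**Rounding: proof of (ii) and (iii).** Write $Z_1\sim Z_2$ if $Z_1-Z_2=(t-A)w$ with $w$ supported on $O(S\log N)$ nodes. Such supports are small, and we chain only a bounded number of these relations. Lemma 1(a),(c) gives the following cancellation rule:
$$\text{if $w$ has small support and $p$ divides $(t-A)w$, then $p$ divides $w$.} \tag{5}$$

First, $y\neq0$. Otherwise (i) gives $h_0x_0\sim0$, so $x_0\sim0$ by (5), and $x_0=\mathcal M(x_0)=0$. By (i) and Lemma 1, all steps of Algorithm 1 can be carried out, and $Z^\natural\sim Z$ is non-zero. Put $Y=Z^\natural/c$, so that $z=\mathcal M(Y)$ and $y=c(A)z$.

We claim that, for every non-zero $p\in\mathbb C[t]$ and every polynomial signal $Y'$,
$$Z\sim pY'\quad\Longrightarrow\quad p\text{ divides }c. \tag{6}$$
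Write $pY'=Z+(t-A)w$ and reduce modulo $p$. Then $(t-A)w\equiv-Z$ is supported on the 2-closed set $W$ of Step 2. By Lemma 1(c), so is $w$ modulo $p$. Also, $(t-A)(w-w^\natural)\equiv-Z^\natural$ vanishes at the pivots. The pivot submatrix is invertible, so $w\equiv w^\natural$. Thus $Z^\natural\equiv0$, which proves (6).

Let $(x,h)$ be any solution of (2). Part (i) applies to this pair as well, so $hx\sim Z\sim cY$. By (6), $c=gh$ for a polynomial $g$. By (5),
$$x-gY=(t-A)w_1 \tag{7}$$
with $w_1$ supported on $O(S\log N)$ nodes. Applying $\mathcal M$ gives $x=g(A)z$. If $g$ is constant, (7) also gives $Y\sim z$.

Suppose $g$ is not constant. Divide $w_1=w_2+gw_3$ with $\deg w_2<\deg g$, and let $T=\operatorname{supp}(w_2)$. Then
$$x-(t-A)w_2=g\,\big(Y+(t-A)w_3\big). \tag{8}$$
Reducing modulo $g$, Lemma 1(c) shows that $U(T)\subseteq\operatorname{supp}(x)$. Hence $|T|<\|x\|_0$.

The left side of (8) has degree at most $\deg g$. The bracket on the right is therefore a constant vector, and applying $\mathcal M$ identifies it as $z$. So again $Y\sim z$. Comparing the coefficients of $t^{\deg g}$ shows that $z$ is supported on $T$, so $\|z\|_0<\|x\|_0$. Evaluating (8) at a root $\lambda$ of $g$ gives $x=(\lambda-A)w_2(\lambda)$, so $x$ is reducible.

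In both cases $Z\sim cz$ and $\|z\|_0\le S$. If $z=(A-\lambda)u$ with $u$ sparser than $z$, then $z\sim(t-\lambda)u$. By (6), $c(t)(t-\lambda)$ would divide $c$, which is impossible. This proves (ii). It also proves the first assertion of (iii), because an irreducible $x_0$ forces its $g$ to be constant.

Finally, let $|\Omega|\le S$. Suppose $x=(A-\lambda)u\in\mathbb R^\Omega$ is reducible, with $T=\operatorname{supp}(u)$. Then $U(T)\subseteq\Omega$, so $|\Omega|\ge|T|+2$. For each such $T$, the possible $x$ lie in the image of a polynomial map of $|T|+1$ complex variables. They therefore lie in a hypersurface of $\mathbb C^\Omega$, whose real points have measure zero. There are finitely many $T$. ∎

## Appendix B: Proof of Theorem 2

We work with a uniformly random pairing of $dN$ half-edges. It is simple with probability bounded away from zero, and conditionally on this it is a uniform regular graph [13].

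**Proof of (as1).** For $n\le N^{1-\epsilon/2}$, put $j=\lfloor n/\ell\rfloor+1$. The expected number of $n$-sets spanning at least $n+j$ edges is at most
$$\Big(\frac{\mathrm eN}{n}\Big)^n2^{dn}\Big(\frac{2n}{N}\Big)^{n+j}\le\Big((2^{d+1}\mathrm e)^\ell\,2N^{-\epsilon/2}\Big)^j .$$
For $\kappa=\epsilon/(4\log(2^{d+1}\mathrm e))$, this is at most $(2N^{-\epsilon/4})^j$. Each $j$ arises from at most $\ell+1$ values of $n$, so the sum tends to zero.

**Preliminaries for (as2).** We may assume $\delta\le1/4$. All $o(1)$ terms below are uniform, and $O(\cdot)$ constants depend only on $d$ and $\delta$. We use the following form of the local law.

**Theorem 3** (Huang–Yau [11]; see also [14, Sec. 3.3]). *Fix $d\ge3$ and $\delta>0$, and let $R=(A-\lambda-\mathrm i\eta)^{-1}$ for a random $d$-regular graph. With probability $1-o(1)$, the following hold uniformly for $|\lambda|\le1$ and $N^{\delta-1}\le\eta\le1$. All entries of $R$ are $O(1)$. For all but $\sqrt N$ edges, the $2\times2$ submatrix of $R$ on the two endpoints is within $o(1)$ of its value on the infinite $d$-regular tree.*

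The excluded edges are those close to a short cycle. On the tree, as $\eta\to0$, the imaginary part of this submatrix tends uniformly to
$$\pi\varrho(\lambda)\begin{pmatrix}1&\lambda/d\\ \lambda/d&1\end{pmatrix},$$
where $\varrho$ is the Kesten–McKay density. Thus, for $\eta=o(1)$, the block of $\operatorname{Im}R$ on each non-excluded edge is $\succeq c_0I$, with $c_0=c_0(d)>0$.

Call a graph *good* if it is simple and satisfies (as1) and the conclusion of Theorem 3. Let $k$ be the least even integer with $2^{k/2}\ge\log^3N$. In a good graph, every ball of radius $k+1$ has at most one cycle. Otherwise it would contain $O(k)$ nodes spanning more edges than nodes, contrary to (as1).

The plan is to show that a violation of (as2) makes many boundary edges of a union of balls nearly dependent. A switching turns these edges into a random sample, for which such dependence is very unlikely.

**Step 1: A witness of failure.** Suppose that a good graph violates (as2) at $(\lambda,u,s)$. Move $\lambda$ to a nearest multiple of $1/N$, and put $F=(A-\lambda)u$. Then
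$$\|F\|_1+s\|u\|_2/\sqrt N\le2N^{-\delta}\|u\|_{(s)}.$$
Let $u_j^*$ be the magnitudes of $u$ in decreasing order. Choose $n_1\le s$ to maximize $ju_j^*$ over $j\le s$, and scale $u$ so that $u^*_{n_1}=1$. Then $\|u\|_{(s)}\le(1+\log N)n_1$. Moreover, for any $\Lambda\ge1$, fewer than $n_1/\Lambda$ magnitudes exceed $\Lambda$.

Set $\beta=d^{2k+3}=N^{o(1)}$. Among the $n_1$ largest entries, greedily choose at least $n_1/\beta$ centers whose balls of radius $k+1$ are disjoint. Discard each ball that contains a magnitude above $4\beta$, or on which $F$ has $\ell_1$ mass above $4\beta\|F\|_1/n_1$. At least half of the centers remain. Let $X$ be the set of these centers, and $n=|X|$. We have
$$\|F\|_1\le nN^{-\delta+o(1)},\qquad n\le\|u\|_2^2\le N^{1-2\delta+o(1)}. \tag{9}$$
On the retained balls, $|u|\le4\beta$ and $|F|\le N^{-\delta+o(1)}$.

Let $W$ be the union of the radius-$k$ balls around $X$. List its boundary edges as $(p_i,v_i)$, $1\le i\le m$, with $p_i\in W$ and $m\le nd^{k+1}$. Put $\alpha_i=(-u_{p_i},u_{v_i})^T$. We claim that
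$$\|\alpha_i\|\le8\beta\ \text{ for all } i,\qquad\|\alpha_i\|\ge(2d)^{-k}\ \text{ for at least } n2^{k/2}\text{ indices}. \tag{10}$$

The upper bound is immediate. For the lower bound, note that a ball has at most one cycle and $d\ge3$. One branch at its center is therefore a full tree to depth $k+1$. In this branch, define the size of an outward edge $(p,v)$ as $\sigma=\max(|u_p|,|u_v|)$, and suppose $\sigma\ge(2d)^{-k}$.

- If $|u_v|\ge\sigma/(2d)$, all child edges have size at least $\sigma/(2d)$.
- Otherwise, the equation $F_v=((A-\lambda)u)_v$ gives a child $v'$ with $|u_{v'}|\ge\sigma/(2d)$. The edge $(v,v')$ and all its child edges then have size at least $\sigma/(2d)$.

In either case, at least two grandchild edges have size at least $\sigma/(2d)^2$. The first edge of the branch has size at least $1$, and iterating $k/2$ times proves (10).

Call $u$ a *witness* for $(X,\lambda)$ if (9) and (10) hold.

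**Step 2: Switching.** Fix a set $X$ of size $n\le N^{1-3\delta/2}$ and a grid point $\lambda$. For an arbitrary pairing, define $W$ and the boundary pairs $(p_i,v_i)$ as above, ordered by the labels of their half-edges in $W$. We use the same letter for a half-edge and its node.

Call a pair *outer* if both ends lie outside $W$. There are at least $N+m$ outer pairs. Draw $m$ of them uniformly, in order, without replacement and with random orientations. Denote them by $(a_i,b_i)$, and switch
$$\{p_i,v_i\},\{a_i,b_i\}\ \longrightarrow\ \{p_i,a_i\},\{v_i,b_i\}.$$
Let $A_0$ be the new adjacency matrix. The operation preserves $W$, the half-edges $p_i$, and the number of outer pairs. It is an involution on pairings equipped with a sample, so it preserves their joint law. In particular, *given the new pairing, the $(v_i,b_i)$ are a uniform sample of its outer pairs.*

Suppose that the original graph is good and has a witness $u$, chosen before the sample. Let $\tilde u$ equal $u$ outside $W$ and zero on $W$. Direct substitution gives
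$$(A_0-\lambda)\tilde u=\sum_i\big(u_{v_i}e_{b_i}-u_{p_i}e_{v_i}\big)+f, \tag{11}$$
where $f$ is the restriction of $F$ to $W^c$ plus
$$\sum_i\big[u_{a_i}(e_{p_i}-e_{b_i})+u_{b_i}(e_{v_i}-e_{a_i})\big].$$
The expected value of $|u_{a_i}|+|u_{b_i}|$ is at most $d\|u\|_1/N\le N^{-\delta+o(1)}$. Put $\gamma=N^{-\delta/3}$. By Markov's inequality, with probability at least $1/2$ over the sample,
$$\|f\|_1\le\gamma n. \tag{12}$$

**Step 3: A bounded frame.** Condition on the new pairing. Call it *admissible* if it is obtained from some good graph by replacing at most $2m$ edges. Fix one such graph $A'$ as a function of the new pairing and $X$ only. Thus $A'$ does not depend on the sample $(v_i,b_i)$.

Set $\eta=nN^{\delta-1}$, and let $R_0,R'$ be the resolvents of $A_0,A'$ at $\lambda+\mathrm i\eta$. Their difference has rank at most $8m$. Let $\Pi$ project onto the orthogonal complement of its range, and define
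$$\Gamma=\sqrt\eta\,\Pi R_0=\sqrt\eta\,\Pi R'.$$
Then $\|\Gamma\|^2\le1/\eta$ and $\|\Gamma(A_0-\lambda)\|\le\sqrt\eta$. Furthermore,
$$\Gamma^*\Gamma=\operatorname{Im}R'-\eta R'^*(I-\Pi)R'.$$
All columns of $\Gamma$ therefore have norm $O(1)$. The subtracted matrix is positive semidefinite with trace at most $8m/\eta\le N^{1-\delta+o(1)}$. So at most $N^{1-\delta+o(1)}$ of its diagonal entries exceed $c_0/4$.

Call a pair *regular* if the corresponding $2\times2$ block of $\Gamma^*\Gamma$ is $\succeq(c_0/2)I$. All but $N^{1-\delta+o(1)}$ pairs are regular. Write $\Gamma_i=[\Gamma e_{v_i},\Gamma e_{b_i}]$. Given the earlier draws, any particular pair is drawn with probability at most $1/N$. Hence
$$\Pr(\text{pair $i$ is not regular}\mid\text{past})\le\gamma,\qquad\mathbb E[\Gamma_i\Gamma_i^*\mid\text{past}]\preceq\frac{d}{N\eta}I\preceq\frac{\gamma^2}{m}I. \tag{13}$$

We shall use the following consequence of the union bound. If each of $m$ successive events has conditional probability $O(\gamma)$, then, for $r\ge n$,
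$$\Pr(\text{at least $r$ occur})\le\big(O(\gamma)\,\mathrm em/r\big)^r\le N^{-\delta r/4}. \tag{14}$$

**Step 4: Most sampled columns are nearly orthogonal.** Process the indices in order, accepting or rejecting each. Let $B$ be the $N\times2m$ matrix whose $i$th block is $\Gamma_i$ if $i$ has been accepted, and zero otherwise. Write $B^*B=D+E+E^*$, with $D$ block diagonal and $E$ strictly block upper triangular. Accepting $i$ adds $Q_i=B^*\Gamma_i\Gamma_i^*B$ to $EE^*$, where $B$ is the matrix before acceptance.

Accept $i$ if its pair is regular, $\|Q_i\|\le\gamma$, and
$$\operatorname{tr}\exp\big((EE^*+Q_i)/\gamma\big)\le(1+1/m)\operatorname{tr}\exp(EE^*/\gamma).$$
The trace never exceeds $2\mathrm em$. At all times, therefore,
$$\|E\|^2\le\gamma\log(2\mathrm em),\qquad\|B\|=O(1). \tag{15}$$

By (13), $\mathbb E[Q_i\mid\text{past}]\preceq O(\gamma^2/m)I$. Markov's inequality for $\operatorname{tr}Q_i$ shows that $\|Q_i\|>\gamma$ has probability $O(\gamma)$. When $\|Q_i\|\le\gamma$, we have $\exp(Q_i/\gamma)\preceq I+2Q_i/\gamma$. By the Golden–Thompson inequality, the trace then increases by at most
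$$(2/\gamma)\operatorname{tr}\big[\exp(EE^*/\gamma)Q_i\big].$$
The conditional mean of this quantity is $O(\gamma/m)$ times the current trace. Each index is thus rejected with conditional probability $O(\gamma)$.

Put $r=n\lceil\log N\rceil$ and $r'=n\lceil\log N\rceil^2$. For each set of $3r$ columns of $\Gamma$, take a $1/N$-net of the unit sphere of their complex span. The union $\mathcal N$ of these nets has at most $N^{10r}$ elements. For $g\in\mathcal N$, (13) gives $\Pr(\|\Gamma_i^*g\|^2>\gamma/m\mid\text{past})\le\gamma$. By (14), with probability at least $1-2N^{-\delta r/4}$, both of the following hold:

- (E1) At most $r$ indices are rejected.
- (E2) For every $g\in\mathcal N$, at most $r'$ indices satisfy $\|\Gamma_i^*g\|^2>\gamma/m$.

**Step 5: Excluding witnesses.** If the original graph is good, the new pairing is admissible. We show that a witness satisfying (12) is incompatible with (E1)–(E2). Apply $\Gamma$ to (11) and use (9):
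$$\Big\|\sum_i\Gamma_i\alpha_i+\Gamma f\Big\|\le\sqrt\eta\,\|u\|_2\le\gamma\sqrt n .$$

We approximate $\Gamma f$ by Maurey's empirical method [15]. Sample $n$ coordinates independently, with probabilities proportional to $|f_j|$, and average the corresponding signed columns, scaled by $\|f\|_1$. The mean is $\Gamma f$ and the variance is $O(\|f\|_1^2/n)$. By (12), $\Gamma f$ is within $O(\gamma\sqrt n)$ of a combination of $n$ columns.

Stack the $\alpha_i$ into a vector $\alpha$, so that $\|\alpha\|\le\sqrt nN^{o(1)}$. By (E1), $B\alpha$ is within $O(\gamma\sqrt n)$ of the span of $2r+n\le3r$ columns of $\Gamma$. Hence
$$B\alpha=\tau g+\zeta,\qquad g\in\mathcal N,\quad0\le\tau\le\sqrt nN^{o(1)},\quad\|\zeta\|=O(\gamma\sqrt n).$$
Multiplying by $B^*$ gives
$$D\alpha=\tau B^*g+B^*\zeta-(E+E^*)\alpha .$$

Restrict this identity to the accepted indices with $\|\Gamma_i^*g\|^2\le\gamma/m$. By (15), the right side then has norm at most $\sqrt{\gamma n}\,N^{o(1)}$. By (10) and (E1)–(E2), at least $n2^{k/2}-r-r'\ge n$ of these indices have $\|\alpha_i\|\ge(2d)^{-k}$. Their pairs are regular, so the left side has norm at least
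$$(c_0/2)(2d)^{-k}\sqrt n=\sqrt n\,N^{-o(1)}.$$
This is a contradiction for large $N$.

Since (12) holds with conditional probability at least $1/2$, the probability that the pairing is good and has a witness for $(X,\lambda)$ is at most $4N^{-\delta n\log N/4}$. There are at most $N^n$ sets $X$ of size $n$, and $2N+1$ grid points $\lambda$. The sum over $n\ge1$ tends to zero, and it still does after conditioning on simplicity. A random regular graph is good with probability $1-o(1)$, so Step 1 proves (as2). ∎
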